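# Forced Oscillations and Doubly Exponential Iteration Counts in Discrete Pre-dual Splitting for Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pre-dual of the isotropic total variation denoising problem and its penalized version are considered on an $N\times N$ grid in the unit square. Smooth mesh-dependent images with a smooth limit are constructed for which every discrete minimizer oscillates from row to row with amplitude of order one. Hence no choice of minimizers and penalty parameters converges strongly under mesh refinement. The data converge in $C^\infty$ for the standard collocated scheme, and uniformly for the staggered constraint of Hintermüller, Rautenberg and Hahn. For the collocated scheme, these data and large $N$, the splitting method started at zero needs more than $2^{2^{N^2/300}}$ iterations to come within $L^2$-distance $1/10$ of the discrete solution set. So does the augmented Lagrangian method with nondecreasing penalties. For undamped splitting with a fixed penalty, an upper bound $2^{2^{2N^2}}$ holds for all data. It also follows, for the collocated scheme, that the exponent $1/2$ in two standard mesh-independent error estimates for the image is optimal.

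## 1. Introduction

The total variation (TV) denoising model [12] is often solved through its Fenchel pre-dual

$$\min\ \tfrac12\|\operatorname{div}\mathbf s+f\|^2\quad\text{over }\mathbf s\in H_0(\operatorname{div}),\ |\mathbf s|\le\alpha\text{ a.e. in }\Omega. \tag{1}$$

Any solution $\bar{\mathbf s}$ yields the reconstruction $\bar u=\operatorname{div}\bar{\mathbf s}+f$. Hintermüller, Rautenberg and Hahn [8] transfer the constraint to a second variable $\mathbf t$ and add the penalty $\frac q2\|\mathbf s-\mathbf t\|^2$. They prove weak subsequential convergence of minimizers as $q\to\infty$ and leave strong convergence open. They also show that alternating minimization, damped by a factor $\eta<1$, is a contraction in $H_0(\operatorname{div})$. One motivation for their analysis is the prospect of mesh-independent solvers, and they propose a staggered grid adapted to $H_0(\operatorname{div})$.

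Much is known about the behavior of images and energies under discretization. Error estimates are surveyed in [5], and grid-independent iteration bounds for the energy are proved in [9]. For the field $\mathbf s$, the examples in [1, 2] show that Lipschitz regularity can fail. On a fixed grid, the solution set is described by convex quadratic inequalities. Such systems satisfy Hölder error bounds with exponent $2^{-d}$, where $d$ is a degree of singularity [13, 14], and these bounds give asymptotic rates for projection methods [6]. That theory does not say whether smooth images can produce a large $d$, or whether its effect is visible at a fixed accuracy. We are not aware of an earlier example in which all discrete pre-dual solutions fail to converge strongly, or of a sharp mesh dependence for the work needed to approximate one.

In the present paper we provide both. Since solutions of (1) need not be unique, it is easy to *choose* minimizers that oscillate. In our example the oscillation is *forced*, although the limit problem has a smooth solution. Thus the analogue of the question in [8] for the discretized problems has a negative answer, however the minimizers are selected. We do not address that question in function space.

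The mechanism can be seen at a single pixel. If a unit vector is moved into the unit disc by $\epsilon$, then it may also be moved tangentially by about $\sqrt\epsilon$. On the collocated grid, a tangential displacement at one pixel can be converted into an inward displacement at the next without changing the divergence. We force a state in which this conversion can be repeated along a path through a fixed fraction of all pixels. A doubly exponentially small residual then permits a displacement of order one.

Two ingredients are classical. Chains of inequalities $x_{i+1}^2\le x_i$ are the standard source of bad error bounds and go back to an example of Khachiyan; see [11, 13]. The forced state is a laminate of period two, similar to the binary oscillations of dispersive difference schemes [7]. The new point is that smooth data can force such a laminate, and that it carries a chain of length proportional to $N^2$.

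Section 2 contains the example (Theorem 2.1), with the staggered case deferred to Appendix A. Section 3 concerns the collocated scheme. It contains the lower and upper iteration bounds (Theorems 3.1 and 3.2) and their consequences for the image.

**Notation.** Throughout, $\Omega=(0,1)^2$, $h=1/N$ and, by scaling, $\alpha=1$. Pixel $(i,j)$, $1\le i,j\le N$, has center $\mathbf x_{i,j}=((i-\frac12)h,(j-\frac12)h)$. Continuous data enter the discrete problems through their values at these centers. Grid functions are identified with piecewise constant functions, and $\|\cdot\|$ and $\operatorname{dist}$ refer to the $L^2$-norm.

The space $V_h$ consists of the fields $\mathbf s_{i,j}=(a_{i,j},b_{i,j})$ with $a_{N,j}=b_{i,N}=0$, extended by $a_{0,j}=b_{i,0}=0$. We set

$$(\operatorname{div}_h\mathbf s)_{i,j}=h^{-1}(a_{i,j}-a_{i-1,j}+b_{i,j}-b_{i,j-1}),$$

$\nabla_h=-\operatorname{div}_h^*$ and $\Delta_h=\operatorname{div}_h\nabla_h$, so that $0\le-\Delta_h\le8N^2$. The divergence-free elements of $V_h$ are exactly the fields

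$$(\operatorname{curl}\psi)_{i,j}=(\psi_{i,j}-\psi_{i,j-1},\ \psi_{i-1,j}-\psi_{i,j}),$$

where $\psi$ is defined on $\{0,\dots,N\}^2$ and vanishes on its boundary. Indeed, $\psi$ is obtained by summing the first component over $j$. Finally, $Q=[0.005,0.995]^2$ and $Q'=(0.002,0.998)^2$.

## 2. The discrete pre-dual formulation

We consider two discretizations of the constraint. The collocated one, used in [4] and in [8, Section 3.3], is

$$\mathcal R_h^{c}=\{(a,b)\in V_h:\ a_{i,j}^2+b_{i,j}^2\le1\text{ for all }(i,j)\}.$$

The staggered one [8, (56)–(59)] uses the averages

$$\bar b_{i,j}=\tfrac14(b_{i,j}+b_{i+1,j}+b_{i,j-1}+b_{i+1,j-1}),\qquad \bar a_{i,j}=\tfrac14(a_{i,j}+a_{i-1,j}+a_{i,j+1}+a_{i-1,j+1})$$

and reads

$$\mathcal R_h^{st}=\{(a,b)\in V_h:\ a_{i,j}^2+\bar b_{i,j}^2\le1\text{ for }i<N,\quad \bar a_{i,j}^2+b_{i,j}^2\le1\text{ for }j<N\}.$$

With $\mathcal R_h$ either of these sets, the penalized problem is

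$$\min\ \tfrac12\|\operatorname{div}_h\mathbf s+f_h\|^2+\tfrac q2\|\mathbf s-\mathbf t\|^2\quad\text{over }(\mathbf s,\mathbf t)\in V_h\times\mathcal R_h. \tag{2}$$

The value $q=\infty$ stands for the constraint $\mathbf s=\mathbf t$. Let $\mathcal S_h$ be the set of $\mathbf s$-components of the minimizers. If $f_h=-\operatorname{div}_h\mathbf z$ with $\mathbf z\in\mathcal R_h$, then the minimum is zero, and for every $q$

$$\mathcal S_h=\mathcal F_h(\mathbf z):=\{\mathbf s\in\mathcal R_h:\ \operatorname{div}_h\mathbf s=\operatorname{div}_h\mathbf z\}. \tag{3}$$

**Theorem 2.1.** *There is $f\in C^\infty(\overline\Omega)$, for which (1) has a solution $\bar{\mathbf s}\in C^\infty(\overline\Omega;\mathbb R^2)$, with the following property. For either constraint set and all large $N$ there is $f_h\in C^\infty(\overline\Omega)$ such that:*

*i. $\|f_h-f\|_{C^m}\le C_mh(\log N)^{C_m}$. This holds for every $m$ if $\mathcal R_h=\mathcal R_h^c$, and for $m=0$ if $\mathcal R_h=\mathcal R_h^{st}$.*

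*ii. The set $\mathcal S_h$ does not depend on $q\in(0,\infty]$, and every $\mathbf s\in\mathcal S_h$ satisfies*

$$\mathbf s_{i,j}=\tfrac1{\sqrt2}\big((-1)^j,\,1\big)\quad\text{whenever }\mathbf x_{i,j}\in Q. \tag{4}$$

*iii. For any choice of $\mathbf s_h\in\mathcal S_h$ and any $\mathbf s\in L^2(\Omega;\mathbb R^2)$, we have $\liminf_{h\to0}\|\mathbf s_h-\mathbf s\|\ge0.7$.*

Assertion iii follows from ii. On $Q$ the first components converge weakly to zero, while their norms tend to $0.99/\sqrt2>0.7$. The same holds if $\mathbf s_h$ is read as a Raviart–Thomas field.

### 2.1. Rigidity of saturated fields

The first step is a criterion under which the divergence determines the field.

**Lemma 2.1.** *Let $\mathbf z=(a,b)\in\mathcal R_h$ and $j_0<j_1<N$, with $b_{i,j_0}=1$ for all $i$. Assume the following in each row $j_0<j\le j_1$.*

- *If $\mathcal R_h=\mathcal R_h^c$: $|\mathbf z_{i,j}|=1$ and $b_{i,j}\ge\max\{a_{i,j},0\}$ for all $i$.*
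- *If $\mathcal R_h=\mathcal R_h^{st}$: $b_{1,j}=b_{N,j}=1$, and $\bar b_{i,j}>0$ and $a_{i,j}=(-1)^j(1-\bar b_{i,j}^2)^{1/2}$ for $1\le i<N$.*

*Then every $\mathbf s\in\mathcal F_h(\mathbf z)$ coincides with $\mathbf z$ in these rows.*

*Proof.* Write $\mathbf s=\mathbf z+\operatorname{curl}\psi$. In row $j_0$, feasibility gives $\psi_{i-1,j_0}\le\psi_{i,j_0}$ for all $i$. Since $\psi$ vanishes at both ends, it vanishes in this row. Suppose now that $\psi$ vanishes in row $j-1$, and write $\psi_i=\psi_{i,j}$.

In the collocated case, $|\mathbf s_{i,j}|\le1$ reads

$$2(b_{i,j}-a_{i,j})\psi_i\ \ge\ 2b_{i,j}\psi_{i-1}+\psi_i^2+(\psi_i-\psi_{i-1})^2 .$$

If $\psi_{i-1}\ge0$ and $(\psi_{i-1},\psi_i)\ne(0,0)$, then the right side is positive, and so $\psi_i>0$. Thus a first nonzero entry and all its successors would be positive. This contradicts $\psi_N=0$.

In the staggered case, $b_{1,j}=b_{N,j}=1$ gives $\psi_1\ge0\ge\psi_{N-1}$. The first family of constraints gives

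$$\bar b_{i,j}(\psi_{i+1}-\psi_{i-1})\ge4a_{i,j}\psi_i,\qquad 1\le i<N.$$

For even $j$, induction on $i$ yields $\psi_{i+1}\ge\psi_{i-1}\ge0$. As $\psi_{N-1}\le0=\psi_N$, all entries vanish. For odd $j$ the same argument applies to $-\psi_{N-i}$. $\square$

### 2.2. Construction of the data

*Proof of Theorem 2.1 for $\mathcal R_h^c$.* The proof has three steps.

*Step 1: The profile.* Fix $\kappa\in C_c^\infty((0,1);[0,1])$ equal to one near $[0.001,0.999]$, and regard it as a function of $x_2$. Fix $\vartheta\in C_c^\infty(Q';[0,1])$ equal to one near $Q$. With $E(t)=e^{-1/t}$ and $E(0)=0$, define

$$\Lambda=\frac{E(\vartheta)}{E(\vartheta)+E(1-\vartheta)},\qquad \sigma=\sqrt{1-\Lambda^2/2},\qquad \bar{\mathbf s}=(\kappa-1+\sigma)\mathbf e_2,\qquad f=-\partial_2(\kappa+\sigma). \tag{5}$$

The field $\bar{\mathbf s}$ is feasible for (1) and has objective value zero.

Put $\ell=\min\{\Lambda,1-\Lambda\}$. Since $|E^{(k)}(t)|\le C_kt^{-2k}E(t)$ on $(0,1]$, the chain rule gives $|\partial^\beta\Lambda|\le C_\beta\,\ell\,|\log\ell|^{2|\beta|}$ for $|\beta|\ge1$. Set

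$$\tau=e^{-(\log N)^2},\qquad\theta=\frac{\tau+(1-2\tau)\Lambda}{\sqrt2},\qquad\theta^*=\frac1{\sqrt2}-\theta .$$

Note that $\tau=O(h^m)$ for every $m$, and that $\max\{\tau,\ell\}\le4\theta\theta^*$. Considering the cases $\ell\ge\tau$ and $\ell<\tau$ separately, we obtain

$$|\partial^\beta\theta|\le C_\beta(\log N)^{4|\beta|}\,\theta\theta^*,\qquad|\beta|\ge1. \tag{6}$$

In particular, $\theta$ and $\theta^*$ change only by a factor $1+o(1)$ over distances $O(h)$. We write $F=\tilde O(G)$ if for every $\beta\geq 0$ there is a constant $C$, independent of $N$, with $|\partial^\beta F|\le C(\log N)^CG$ pointwise.

*Step 2: A unit field.* Define smooth fields on $\mathbb R^2$ by

$$\mathbf w=\tfrac12\big(\theta+\theta(\cdot-h\mathbf e_2),\ \theta(\cdot-h\mathbf e_1)-\theta\big),\qquad \mathbf m=\sqrt{1-|\mathbf w|^2}\ \frac{(-w_2,w_1)}{|\mathbf w|}.$$

Since $\mathbf m\perp\mathbf w$, both $\mathbf m+\mathbf w$ and $\mathbf m-\mathbf w$ are unit vectors. By (6), $\mathbf w/\theta=\mathbf e_1+\tilde O(h\theta^*)$. As $\mathbf m$ is a smooth function of $\theta$ and $\mathbf w/\theta$, we get

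$$\mathbf m\pm\mathbf w=\big(\pm\theta,\sqrt{1-\theta^2}\big)+\tilde O(h\theta^*). \tag{7}$$

Moreover $\sqrt{1-\theta^2}-\theta\ge\theta^*$. For large $N$, both vectors therefore lie in the cone $\{b\ge|a|\}$.

Let $\tilde{\mathbf z}_{i,j}=\big(\mathbf m+(-1)^j\mathbf w+(\kappa-1)\mathbf e_2\big)(\mathbf x_{i,j})$. We obtain $\mathbf z$ from $\tilde{\mathbf z}$ by two changes, each of size $O(\tau)$. At centers farther than $2h$ from $\operatorname{supp}\vartheta$ we take the value $\kappa\mathbf e_2$, and at centers in $Q$ we take the value (4). Then $\mathbf z\in\mathcal R_h^c$ for large $N$.

Choose even indices $j_0,j_1$ with $j_0h\to0.001$ and $j_1h\to0.999$. Lemma 2.1 applies, so every element of $\mathcal F_h(\mathbf z)$ satisfies (4).

*Step 3: Its divergence.* The field $(-1)^j\mathbf w(\mathbf x_{i,j})$ is the curl of $\frac12(-1)^j\theta(\mathbf x_{i,j})$ on $\mathbb Z^2$, and so does not contribute to the divergence. With $D_1,D_2$ the backward difference quotients, this gives

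$$-(\operatorname{div}_h\mathbf z)_{i,j}=F_h(\mathbf x_{i,j})+O(\tau/h),\qquad F_h=-D_1m_1-D_2(m_2+\kappa).$$

By (7), $\mathbf m=\sigma\mathbf e_2+\tilde O(h)$, and hence $F_h=f+\tilde O(h)$. Interpolate the remainder by smooth bumps supported in the individual pixels. The interpolant has $C^m$-norm $O(\tau h^{-m-1})=O(h)$. Adding it to $F_h$ yields $f_h$ with $f_h(\mathbf x_{i,j})=-(\operatorname{div}_h\mathbf z)_{i,j}$ and property i. Assertion ii follows from (3). $\square$

**Remark.** Replacing $(-1)^j$ by $-(-1)^j$ reverses the forced oscillation but changes the data only by $O(\tau/h)$. Thus two smooth images that agree up to every power of $h$ can have solution sets at a distance greater than one.

The dependence of the data on the mesh can be removed, at the cost of regularity and of passing to a subsequence of meshes.

**Corollary 2.1.** *Let $\mathcal R_h=\mathcal R_h^c$. There are $g\in C(\overline\Omega)$ and dyadic mesh sizes $h_n\to0$ such that, with the exact samples of $g$ as data, no sequence $\mathbf s_n\in\mathcal S_{h_n}$ has a subsequence converging strongly in $L^2$.*

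*Proof.* Call $(\kappa,\vartheta)$ admissible if it is as in Step 1, except that only $\vartheta>1/2$ is required on $Q$. Steps 1–3 apply to every admissible pair if the change of $\tilde{\mathbf z}$ on $Q$ is omitted. For large $N$ they give discrete data which force $(-1)^ja_{i,j}\ge1/3$ on $Q$. These data differ from the samples of $f$ in (5) by two uniformly small terms. One is supported within $O(h)$ of $\operatorname{supp}\vartheta$. The other depends only on $j$ and is supported within $O(h)$ of $\operatorname{supp}\kappa'$.

The first term can be removed at a center $\mathbf x$ by changing $\vartheta$ in an arbitrarily small disc. A $C^1$-small change achieves $0<\vartheta(\mathbf x)<1$, so that near $\mathbf x$ the value of $\vartheta$ is a smooth function of $\sigma$. We then add $c\rho\,\phi((\cdot-\mathbf x)/\rho)$ to $\sigma$, where $\phi\in C_c^\infty(\mathbb R^2)$ is fixed, $\partial_2\phi(0)=1$ and $\rho$ is small. This changes $f(\mathbf x)$ by $-c$, and changes $f$ by $O(|c|)$ everywhere. The second term is removed in the same way by changing $\kappa$ on short intervals. The new pair is admissible, and its exact samples force the oscillation.

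Repeat this on dyadic meshes so fine that the $n$th change of $f$ is at most $2^{-n}$. Centers of different dyadic meshes have different second coordinates, so all earlier samples can be left unchanged. Let $g$ be the uniform limit. The first component of $\mathbf s_n$, integrated over $Q$ against the weakly null sequence $(-1)^j$, gives at least $|Q|/3-o(1)$. This excludes strong convergence. $\square$

## 3. Iteration counts for the splitting methods

From now on $\mathcal R_h=\mathcal R_h^c$. Let $P$ be the projection onto $\mathcal R_h$, and let

$$J_q\mathbf t=\arg\min_{\mathbf s\in V_h}\ \tfrac12\|\operatorname{div}_h\mathbf s+f_h\|^2+\tfrac q2\|\mathbf s-\mathbf t\|^2 .$$

Both are proximal maps, so $P$, $J_q$, $2P-I$ and $2J_q-I$ are nonexpansive. The following methods are Algorithms 3 and 4 of [8]. We let the parameters vary with $k$ in order to include the continuation in $q$ used there.

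**Algorithm A** (pre-dual splitting). Given $\mathbf t^0\in\mathcal R_h$, $q_k>0$ and $\eta_k\in(0,1]$, set for $k\ge1$

$$\mathbf s^k=J_{q_k}(\eta_k\mathbf t^{k-1}),\qquad\mathbf t^k=P\mathbf s^k .$$

**Algorithm B** (pre-dual augmented Lagrangian method). Given $\mathbf t^0\in\mathcal R_h$, $\boldsymbol\mu^0=0$ and $0<q_1\le q_2\le\dots$, set for $k\ge1$

$$\mathbf s^k=J_{q_k}\big(\mathbf t^{k-1}-\boldsymbol\mu^{k-1}/q_k\big),\qquad\mathbf t^k=P\big(\mathbf s^k+\boldsymbol\mu^{k-1}/q_k\big),\qquad\boldsymbol\mu^k=\boldsymbol\mu^{k-1}+q_k(\mathbf s^k-\mathbf t^k).$$

### 3.1. A lower bound

We first construct a field that is far from $\mathcal S_h$ but solves the problem up to a doubly exponentially small error.

**Lemma 3.1.** *For the data of Theorem 2.1 and large $N$, there are $\mathbf y\in\mathcal R_h$ and $\mathbf y^*\in V_h$ with $\operatorname{div}_h\mathbf y^*=-f_h$ and*

$$\|\mathbf y-\mathbf y^*\|\le\delta:=2^{-2^{N^2/250}},\qquad\operatorname{dist}(\mathbf y,\mathcal S_h)\ge0.87,\qquad\|\mathbf y\|\le0.74,\qquad\|\mathbf y-\bar{\mathbf s}\|\le0.4 .$$

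*Proof. Step 1: The chain.* Renumber the columns with centers in $Q$ as $i=1,\dots,L+1$, so that $L=0.99N+O(1)$. Group the rows with centers in $Q$ into consecutive pairs $n=0,1,\dots,M$, each consisting of an odd row and the even row above it. We leave at most three rows unpaired, including at least one at the top. Define

$$p_0=\delta,\qquad d_{n,1}=p_n,\qquad d_{n,i}=\sqrt{d_{n,i-1}}\quad(2\le i\le L),\qquad p_{n+1}=\tfrac14d_{n,L}.$$

Then $0<p_n\le\frac14$ and $0<d_{n,i}\le1$. In the odd row of pair $n$ let $\psi=p_n$ for $1\le i\le L-1$. In its even row let $\psi=-d_{n,i}$ for $1\le i\le L$. Elsewhere let $\psi=0$. With $\mathbf z$ from Section 2.2, put $\mathbf y^*=\mathbf z+\frac1{\sqrt2}\operatorname{curl}\psi$.

*Step 2: Feasibility.* Only pixels with centers in $Q$ are changed, and we have to compare $|\sqrt2\,\mathbf y^*_{i,j}|^2$ with $2$. In the even row of pair $n$ the vector $\sqrt2\,\mathbf y^*_{i,j}$ takes the following values.

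- For $i=1$ it is $(1-2p_n,\,1+p_n)$, of squared length $2-2p_n+5p_n^2\le2$.
- For $2\le i\le L$ it is $(1-d-p,\,1+d-d^2)$, with $d=d_{n,i}$ and $p\in\{0,p_n\}$. If $d+p\le1$, the squared length is at most $(1-d)^2+(1+d-d^2)^2=2-d^2+d^2(1-d)^2\le2$. Otherwise it is at most $\frac1{16}+\frac{25}{16}<2$.
- For $i=L+1$ it is $(1,\,1-d_{n,L})$.

In the odd row of pair $n$, with $d_{-1,i}:=0$, the changed values are as follows.

- For $i<L$ the first component is $-1+p_n+d_{n-1,i}$ and the second is $1$ or $1-p_n$. Both lie in $[-1,1]$.
- For $i=L$ and $n\ge1$ the vector is $(-1+4p_n,\,1+p_n)$, of squared length $2-6p_n+17p_n^2\le2$.
- For $i=L$ and $n=0$ it is $(-1,\,1+\delta)$.

In the row above the last pair the changed values are $(-1+d_{M,i},\,1)$.

Hence the constraint fails at exactly one pixel. We replace $1+\delta$ by $1$ there and call the resulting field $\mathbf y$. Then $\mathbf y\in\mathcal R_h$ and $\|\mathbf y-\mathbf y^*\|\le\delta$.

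*Step 3: Growth.* The numbers $\lambda_n=\log_2(1/p_n)$ satisfy $\lambda_{n+1}=2+2^{1-L}\lambda_n$. Therefore

$$\lambda_n\le3+2^{-(L-1)n}\,2^{N^2/250}.$$

For $n\ge N/200$ and large $N$ this gives $\lambda_n\le4$. Consequently $p_{n+1}=\frac14-o(1)$, and $d_{n,i}=1-o(1)$ for $i\ge\sqrt N$, uniformly in these indices. Thus

$$\mathbf y_{i,j}=\tfrac1{\sqrt2}\big(-\tfrac14(-1)^j,\,1\big)+o(1)$$

on a set of pixels with centers in $Q$ whose area tends to $0.99\cdot0.98>0.97$. On this set all elements of $\mathcal S_h$ equal (4), and $\bar{\mathbf s}=\mathbf e_2/\sqrt2$. Elsewhere $\mathbf y$ and $\bar{\mathbf s}$ are bounded by one. For large $N$ we conclude that

$$\operatorname{dist}(\mathbf y,\mathcal S_h)^2\ge0.97\cdot\tfrac{25}{32},\qquad\|\mathbf y\|^2\le1-0.97\cdot\tfrac{15}{32},\qquad\|\mathbf y-\bar{\mathbf s}\|^2\le\tfrac1{32}+4\cdot0.03 .$$

These inequalities imply the assertion. $\square$

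**Theorem 3.1.** *Let $f_h$ be the data of Theorem 2.1, let $N$ be large, and set $K_N=2^{2^{N^2/300}}$. Suppose that $\mathbf t^0=0$ or $\|\mathbf t^0-\bar{\mathbf s}\|\le\frac13$. Then*

$$\operatorname{dist}(\mathbf s^k,\mathcal S_h)>\tfrac1{10}\qquad\text{and}\qquad\operatorname{dist}(\mathbf t^k,\mathcal S_h)>\tfrac1{10}$$

*in each of the following cases:*

*i. Algorithm A, for $1\le k\le K_N$;*

*ii. Algorithm A, for every $k\ge1$, if all $\eta_k\le1-1/K_N$;*

*iii. Algorithm B, for $1\le k\le K_N$.*

*The threshold for $N$ does not depend on the parameters $q_k$ and $\eta_k$.*

*Proof.* By Lemma 3.1, $\|\mathbf t^0-\mathbf y\|\le0.74$. We have $P\mathbf y=\mathbf y$, and $J_q\mathbf y^*=\mathbf y^*$ for every $q$. Hence $P$ and $2P-I$ do not increase the distance to $\mathbf y$, while $J_q$ and $2J_q-I$ increase it by at most $2\delta$.

For Algorithm A this gives

$$\|\mathbf t^k-\mathbf y\|\le\|\mathbf s^k-\mathbf y\|\le\eta_k\|\mathbf t^{k-1}-\mathbf y\|+(1-\eta_k)\|\mathbf y\|+2\delta .$$

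By induction, both iterates lie within $0.74+2\delta k$ of $\mathbf y$. In case ii they lie within $0.74+2\delta K_N$ for every $k$.

For Algorithm B we use its Douglas–Rachford form; cf. [10]. Put $\boldsymbol\xi^0=\mathbf t^0$ and $\boldsymbol\xi^k=\mathbf t^k+\boldsymbol\mu^k/q_k$, so that $\mathbf t^k=P\boldsymbol\xi^k$. Since the penalties do not decrease, $\boldsymbol\zeta=\mathbf t^{k-1}+\boldsymbol\mu^{k-1}/q_k$ lies on the segment from $\boldsymbol\xi^{k-1}$ to its projection. Thus $P\boldsymbol\zeta=\mathbf t^{k-1}$ and $\|\boldsymbol\zeta-\mathbf y\|\le\|\boldsymbol\xi^{k-1}-\mathbf y\|$. The update reads

$$\mathbf s^k=J_{q_k}(2P-I)\boldsymbol\zeta,\qquad\boldsymbol\xi^k=\tfrac12\boldsymbol\zeta+\tfrac12(2J_{q_k}-I)(2P-I)\boldsymbol\zeta .$$

Hence $\|\boldsymbol\xi^k-\mathbf y\|\le0.74+\delta k$, and again $\mathbf s^k$ and $\mathbf t^k$ lie within $0.74+2\delta k$ of $\mathbf y$.

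In all three cases the distance to $\mathcal S_h$ is at least $0.13-2\delta K_N$, and $\delta K_N\to0$. $\square$

**Remark on the role of $\eta$.** For fixed $q$ and $\eta<1$, Algorithm A contracts with the mesh-independent factor $\eta$. For the test image of [8, Section 3.3.1], the computations stabilize once $1-\eta$ is below about $10^{-5}$. Assertion ii shows that for our data the fixed point is still inaccurate at $1-\eta=1/K_N$.

The proof of assertion i also covers the dual projected gradient method with step sizes at most $h^2/4$, since its gradient step is nonexpansive and fixes $\mathbf y^*$.

### 3.2. A matching upper bound

For a fixed system of convex quadratic inequalities, error bounds of the following type are due to Wang and Pang [14]. We need a constant that is uniform in the data, and give a direct proof.

**Lemma 3.2.** *For all $\mathbf z,\mathbf t\in\mathcal R_h$,*

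$$\operatorname{dist}(\mathbf t,\mathcal F_h(\mathbf z))\le128N^2\,\|\operatorname{div}_h(\mathbf t-\mathbf z)\|^{2^{-N^2-2}} .$$

*Proof.* Let $\mathbf w=\mathbf t-\mathbf z$, and write the right side as $\epsilon=128N^2\rho$. We may assume $0<\epsilon<2$. Put $r_n=\rho^{2^{n+1}-1}$, so that $r_{n+1}=\rho r_n^2$. Among the intervals $(r_{n+1},r_n]$ with $0\le n\le N^2$, one contains none of the $N^2$ numbers $|\mathbf w_{i,j}|$. Fix this $n$. Let $B$ be the set of pixels with $|\mathbf w_{i,j}|>r_n$, and let $\mathbf w^B$ equal $\mathbf w$ on $B$ and zero elsewhere. Since $\|\operatorname{div}_h\mathbf w\|\le r_{n+1}$,

$$h\sum_{i,j}|(\operatorname{div}_h\mathbf w^B)_{i,j}|\le Nr_{n+1}+4N^2r_{n+1}\le5N^2r_{n+1}.$$

Join each pixel of $B$ to its right and upper neighbors, where these exist. Then $\mathbf w^B$ is a flow on the resulting graph, so its divergence sums to zero on each connected component. Routing this divergence along spanning trees gives $\mathbf c\in V_h$, supported in $B$, with

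$$\operatorname{div}_h\mathbf c=\operatorname{div}_h\mathbf w^B,\qquad|\mathbf c_{i,j}|\le8N^2r_{n+1}=\epsilon r_n^2/16 .$$

Let $\gamma=\epsilon/4$ and $\mathbf t'=\mathbf z+(1-\gamma)(\mathbf w^B-\mathbf c)$. On $B$ we have

$$|\mathbf z+(1-\gamma)\mathbf w|\le\big(1-\gamma(1-\gamma)r_n^2\big)^{1/2}\le1-\epsilon r_n^2/16,$$

and off $B$ we have $\mathbf t'=\mathbf z$. Hence $\mathbf t'\in\mathcal F_h(\mathbf z)$. Finally, $|\mathbf t'-\mathbf t|\le2\gamma+\epsilon/16\le\epsilon$ on $B$, and $|\mathbf t'-\mathbf t|\le\rho\le\epsilon$ off $B$. $\square$

**Theorem 3.2.** *For arbitrary data, Algorithm A with $\mathbf t^0=0$, $\eta_k=1$ and $q_k=q$ satisfies, for all $k\geq1$,*

$$\operatorname{dist}(\mathbf s^{k+1},\mathcal S_h)\le128N^2\Big(\frac{q+8N^2}k\Big)^{2^{-N^2-3}} .$$

*Consequently, for fixed $q$ and large $N$, its worst-case number of iterations to reach distance $\frac1{10}$ lies between $2^{2^{N^2/300}}$ and $2^{2^{2N^2}}$.*

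*Proof.* Let $A=(I-\Delta_h/q)^{-1}$. Minimizing (2) over $\mathbf s$ leaves the function

$$\Phi(\mathbf t)=\tfrac12\big\langle A(\operatorname{div}_h\mathbf t+f_h),\ \operatorname{div}_h\mathbf t+f_h\big\rangle .$$

Its gradient $q(I-J_q)$ is $q$-Lipschitz, and the iteration is the projected gradient method for $\Phi$ with step $1/q$. Let $\mathbf t^*$ minimize $\Phi$ over $\mathcal R_h$. The standard estimates for this method [3, Lemma 2.3 and Theorem 3.1] are

$$\frac q2\|\mathbf t^{k+1}-\mathbf t^k\|^2\le\Phi(\mathbf t^k)-\Phi(\mathbf t^{k+1}),\qquad\Phi(\mathbf t^k)-\Phi(\mathbf t^*)\le\frac{q\|\mathbf t^0-\mathbf t^*\|^2}{2k}\le\frac q{2k}. \tag{8}$$

With $v=\operatorname{div}_h(\mathbf t^k-\mathbf t^*)$, the optimality of $\mathbf t^*$ gives

$$\langle Av,v\rangle\le2\big(\Phi(\mathbf t^k)-\Phi(\mathbf t^*)\big)\le q/k, \tag{9}$$

and hence $\|v\|^2\le(q+8N^2)/k$. Every $\mathbf t'\in\mathcal F_h(\mathbf t^*)$ minimizes $\Phi$, so that $J_q\mathbf t'\in\mathcal S_h$. Since $\|\mathbf s^{k+1}-J_q\mathbf t'\|\le\|\mathbf t^k-\mathbf t'\|$, Lemma 3.2 yields the estimate.

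Its right side is at most $\frac1{10}$ once $k\ge(q+8N^2)(1280N^2)^{2^{N^2+3}}$. The lower bound is Theorem 3.1. $\square$

### 3.3. Consequences for the reconstructed image

Two elementary estimates for the image hold on every mesh. In the setting of Theorem 3.2, the images $u^{k+1}=\operatorname{div}_h\mathbf s^{k+1}+f_h=A(\operatorname{div}_h\mathbf t^k+f_h)$ and their limit $u^*$ satisfy

$$\|u^{k+1}-u^*\|\le(q/k)^{1/2},$$

by (9) and $A^2\le A$.

The second estimate concerns the primal penalty method of [15], which is problem (2) in [8]:

$$\min_{u,\mathbf p}\ \tfrac12\|u-f_h\|^2+\int_\Omega|\mathbf p|+\tfrac r2\|\nabla_hu-\mathbf p\|^2 .$$

By duality, its solution is $u_r=\operatorname{div}_h\mathbf t_r+f_h$, where $\mathbf t_r$ is the unique minimizer in

$$V(r)=\min_{\mathbf t\in\mathcal R_h}\ r\|\operatorname{div}_h\mathbf t+f_h\|^2+\|\mathbf t\|^2 .$$

Comparison with an exact pre-dual solution gives $\|u_r-\bar u_h\|\le r^{-1/2}$, where $\bar u_h$ is the discrete TV reconstruction. Neither exponent can be improved uniformly in the mesh, even on a compact subset of $C^\infty(\overline\Omega)$.

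**Corollary 3.1.** *Fix $q>0$. For the data of Theorem 2.1 and every large $N$, there are $k>K_N$ and $r>K_N$ with*

$$\|u^k-u^*\|>k^{-1/2}(\log k)^{-2},\qquad\|u_r-\bar u_h\|>r^{-1/2}(\log r)^{-1}.$$

*Proof.* For these data $u^*=\bar u_h=0$ and $\min\Phi=0$. Suppose that no such $k$ exists. Then, for $k\ge K:=\lfloor K_N\rfloor$,

$$\Phi(\mathbf t^k)=\tfrac12\langle A^{-1}u^{k+1},u^{k+1}\rangle\le C_qN^2k^{-1}(\log k)^{-4}.$$

By (8) and the Cauchy–Schwarz inequality, $\|\mathbf t^{2k}-\mathbf t^k\|\le C_qN(\log k)^{-2}$. Summing over $k=2^nK$ shows that this subsequence converges to a point within $C_qN/\log K$ of $\mathbf t^K$. That point is feasible and $\Phi$ vanishes there, so it belongs to $\mathcal S_h$. For large $N$ this contradicts Theorem 3.1.

For the second assertion, note that $V$ is concave with $V'(r)=\|u_r\|^2$. Lemma 3.1 gives $V(K_N)\le0.74^2+8N^2\delta^2K_N\le0.56$. By compactness and (4), $V(r)\to\min_{\mathbf s\in\mathcal S_h}\|\mathbf s\|^2\ge0.97$ as $r\to\infty$. Thus, for large $N$,

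$$\int_{K_N}^\infty\|u_r\|^2\,dr\ge0.4>\frac1{\log K_N}=\int_{K_N}^\infty\frac{dr}{r(\log r)^2}. \qquad\square$$

## 4. Conclusion

The convergence theory of [8] cannot be strengthened to give strong convergence of the discrete minimizers for all convergent smooth data. This holds for the collocated constraint with data converging in $C^\infty$, and for the staggered constraint with data converging uniformly. On the collocated grid, the worst-case number of undamped splitting steps needed to locate a discrete minimizer to accuracy $\frac1{10}$ is $2^{2^{\Theta(N^2)}}$. Damping, continuation and the augmented Lagrangian method all obey the same lower bound.

The iteration bounds concern the distance to the *discrete* solution set. They do not prevent an early iterate from approximating a solution of (1), and they do not cover the componentwise update used in [8] on the staggered grid. It remains open whether the single image in Corollary 2.1 can be chosen smooth.

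## Appendix A. Proof of Theorem 2.1 for the staggered grid

We keep $f$, $\kappa$ and the even indices $j_0,j_1$ from Section 2.2, and replace $\theta$ by $\theta/(1-\tau)$. Then $\theta=1/\sqrt2$ near $Q$, and $|\partial^\beta\theta|\le C_\beta(\log N)^{4|\beta|}\theta$. Outside $\operatorname{supp}\vartheta$ the function $\theta$ equals a constant $\theta_0=O(\tau)$. Put $\sigma_0=(1-\theta_0^2)^{1/2}$.

*Step 1: The field.* With $\varepsilon=h(\log N)^5$, let

$$\omega=-\frac h2\,\frac{\theta\,\partial_1\theta}{\theta+\varepsilon}.$$

The bounds on $\theta$ imply

$$\omega=\tilde O(h),\qquad\omega=\tilde O(\theta^2),\qquad|\omega|\le\frac{C\theta^2}{\log N},\qquad\Big|\partial_1\theta+\frac{2\omega}h\Big|\le Ch(\log N)^9. \tag{A.1}$$

For $j_0\le j\le j_1$ set $b_{i,j}=\big(\sqrt{1-\theta^2}+(-1)^j\omega\big)(\mathbf x_{i,j})$, except at the following places, where $b_{i,j}=1$:

- in the rows $j_0$ and $j_1$;
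- in the columns $1$ and $N$;
- in the columns $2$ and $N-1$, if $j$ is even.

In all other rows set $b_{i,j}=\sigma_0\kappa(\mathbf x_{i,j})$. For large $N$ we have $0<b_{i,j}\le1$ when $j_0\le j\le j_1$. For $1\le i<N$ we can therefore define

$$a_{i,j}=(-1)^j\big(1-\bar b_{i,j}^2\big)^{1/2}\quad(j_0<j\le j_1),\qquad a_{i,j_0}=-a_{i,j_0+1},\qquad a_{i,j_1+1}=-a_{i,j_1}.$$

Let $a_{i,j}=0$ elsewhere, and let $\mathbf z=(a,b)\in V_h$. This field satisfies (4).

On a neighborhood of $\overline{Q'}$, the alternating terms in $\bar b$ cancel to leading order. By (A.1),

$$\bar b=\sqrt{1-\theta^2}+\tilde O(h\theta^2),\qquad a=(-1)^j\big(\theta+\tilde O(h\theta)\big). \tag{A.2}$$

Here the remainders are samples of smooth functions, one for each parity of $j$.

*Step 2: Feasibility.* The constraint $a^2+\bar b^2\le1$ holds with equality for $j_0<j\le j_1$. It holds in row $j_0$ because $0\le\bar b_{i,j_0}\le\bar b_{i,j_0+1}$, and likewise in row $j_1+1$. In the other rows $a=0$ and $|\bar b|\le1$.

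Next consider $\bar a^2+b^2\le1$. In $Q'$, (A.1) and (A.2) give $1-b^2=(1+o(1))\theta^2$ and $\bar a=o(\theta)$, uniformly. Outside $Q'$ we have $|\bar a|\le\theta_0$, which settles all places where $b\le\sigma_0$.

It remains to show that $\bar a=0$ wherever $b=1$. In the rows $j_0$ and $j_1$ this follows from the definition of $a$. For $j_0<j\le j_1$ we have $\bar b_{1,j}=(3+\sigma_0)/4$. Hence $a_{1,j}+a_{1,j+1}=0$ and $\bar a_{1,j}=0$ for $j_0<j<j_1$. For even $j$ in this range, $\bar b_{2,j}=\bar b_{2,j+1}=(1+3\sigma_0)/4$, so that $\bar a_{2,j}=0$ as well. The right boundary is symmetric. Thus $\mathbf z\in\mathcal R_h^{st}$.

*Step 3: The data.* In $Q'$, (A.1) and (A.2) yield

$$\operatorname{div}_h\mathbf z=\partial_2\sigma+(-1)^j\Big(\partial_1\theta+\frac{2\omega}h\Big)+O\big(h(\log N)^C\big)=-f+O\big(h(\log N)^C\big).$$

Outside $Q'$, the values of $\mathbf z$ entering the divergence equal $\kappa\mathbf e_2+O(\tau)$, so that $\operatorname{div}_h\mathbf z=-f+O(h)$ there. Adding to $f$ smooth bumps supported in the individual pixels, we obtain $f_h$ with $f_h(\mathbf x_{i,j})=-(\operatorname{div}_h\mathbf z)_{i,j}$ and property i for $m=0$. Lemma 2.1 and (3) give assertion ii. $\square$

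## References

[1] S. Bartels and A. Kaltenbach. Error estimates for total-variation regularized minimization problems with singular dual solutions. arXiv:2201.04055, 2022.

[2] S. Bartels, R. Tovey, and F. Wassmer. Singular solutions, graded meshes, and adaptivity for total-variation regularized minimization problems. *ESAIM Math. Model. Numer. Anal.*, 56:1871–1888, 2022.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2:183–202, 2009.

[4] A. Chambolle. An algorithm for total variation minimization and applications. *J. Math. Imaging Vis.*, 20:89–97, 2004.

[5] A. Chambolle and T. Pock. Approximating the total variation with finite differences or finite elements. In *Handbook of Numerical Analysis*, volume 22, pages 383–417. Elsevier, 2021.

[6] D. Drusvyatskiy, G. Li, and H. Wolkowicz. A note on alternating projections for ill-posed semidefinite feasibility problems. *Math. Program.*, 162:537–548, 2017.

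[7] J. Goodman and P. D. Lax. On dispersive difference schemes. I. *Comm. Pure Appl. Math.*, 41:591–613, 1988.

[8] M. Hintermüller, C. N. Rautenberg, and J. Hahn. Functional-analytic and numerical issues in splitting methods for total variation-based image reconstruction. *Inverse Problems*, 30:055014, 2014.

[9] M. Jacobs, F. Léger, W. Li, and S. Osher. Solving large-scale optimization problems with a convergence rate independent of grid size. *SIAM J. Numer. Anal.*, 57:1100–1123, 2019.

[10] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16:964–979, 1979.

[11] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? *SIAM J. Optim.*, 34:977–1005, 2024.

[12] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

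[13] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.

[14] T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization*, 31:1–12, 1994.

[15] Y. Wang, J. Yang, W. Yin, and Y. Zhang. A new alternating minimization algorithm for total variation image reconstruction. *SIAM J. Imaging Sci.*, 1:248–272, 2008.
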